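\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\Oh}{\widehat{\boldsymbol{\Omega}}}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\Sg}{\boldsymbol{\Sigma}}
\newcommand{\Sperp}{\boldsymbol{\Sigma}_\perp}
\newcommand{\Gm}{\boldsymbol{\Gamma}}
\newcommand{\Ah}{\widehat{\mathbf{A}}}
\newcommand{\sr}{\mathsf{sr}}
\DeclareMathOperator{\trace}{\mathsf{trace}}
\DeclareMathOperator{\diag}{diag}

\title{Randomized low-rank approximations with sub-Gaussian matrices:\\
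a proof from scalar moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the error bounds of Saibaba and
Mi\k{e}dlar for randomized subspace iteration with sub-Gaussian random matrices. We
estimate one moment of a sum of independent scalars, and turn it into a spectral norm
bound by averaging over two Gaussian vectors. The proof needs no chaining, nets, or
results from random matrix theory, and all constants are explicit. For independent
entries, we obtain the bound on the approximation error exactly as stated, including
its dependence on the sub-Gaussian norm. The original theorem also asserts an
intermediate inequality, which we show to be false in general. We prove it with an
added fourth-moment term, and this recovers the original inequality on every family of
distributions on which it is true. The same argument gives a stronger form of the
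theorem for independent sub-Gaussian columns.
\end{abstract}

\section{Introduction}\label{sec:intro}

A standard way to compute a low-rank approximation of $\m A\in\R^{m\times n}$ is to
multiply it by a random matrix $\Om\in\R^{n\times\ell}$, find an orthonormal basis
$\m Q$ for the range of the product, and take
\[ \m A\approx\m Q\m Q^\top\m A. \]
The error depends on the components $\Oh_1$ and $\Oh_2$ of $\Om$ along the dominant and
the remaining right singular vectors. For a Gaussian matrix these components are
independent, and the analysis in~\cite{HMT} conditions on one of them.

Saibaba and Mi\k{e}dlar~\cite{SM} studied non-Gaussian matrices. Their main theorem
\cite[Theorem 3.3]{SM} concerns independent sub-Gaussian entries. It says that
$\mathcal O(k)$ samples, where $k$ is the target rank, give an error bound like the
Gaussian one, with no dependence on $m$ or $n$. Their proof uses a sub-Gaussian Chevet
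inequality, derived from Talagrand's comparison inequality and hence from the
majorizing measure theorem. It also uses a separate theorem on extreme singular
values. We replace both with one elementary estimate.

\paragraph{Contributions and Outline}
\begin{enumerate}
\item We prove the approximation error bound of \cite[Theorem 3.3]{SM} at full
strength (Theorem~\ref{thm:entries}). The tools are the exponential series, Gaussian
integration by parts, and the inequalities of Jensen, Minkowski and Markov.
\item The other assertion of that theorem is a bound on the intermediate quantity
$\|\Sperp\Oh_2\Oh_1^\dagger\|_2$. As printed it is false. We prove a corrected bound
and determine exactly when the printed one holds (Proposition~\ref{prop:sharp}).
\item We obtain the theorem for sub-Gaussian columns \cite[Theorem 3.5]{SM} in a few
more lines, in a form that decays with $\ell$ (Theorem~\ref{thm:columns}).
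\end{enumerate}
Section~\ref{sec:background} fixes notation, Section~\ref{sec:main} states the results,
and Section~\ref{sec:proofs} proves them. The two remaining models of~\cite{SM} are
treated in Appendix~\ref{app:other}, which the main text does not use. All references
to~\cite{SM} are to the arXiv version of August 2023.

\paragraph{Previous work}
The closest result is due to Cohen, Nelson and Woodruff~\cite{CNW}. Following
Sarl\'os~\cite{Sarlos}, they reduce low-rank approximation to a subspace embedding and
an approximate matrix product, and we use the same reduction in
Section~\ref{ssec:cov}. Their product bound has the form of Lemma~\ref{lem:gauss} with
$\beta=0$. Starting from scalar moments, they prove it in two further stages: a net
argument for subspaces of a fixed dimension, and a decomposition of both factors into
blocks of singular vectors. Our proof needs neither stage. Chen and
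Sanz-Alonso~\cite{CS} derive related bounds from an inequality for quadratic empirical
processes. Lynch-Davies and Webb~\cite{LW} extend the sub-Gaussian theory to infinite
dimensions, estimating $\|\Sperp\Oh_2\|$ and $\|\Oh_1^\dagger\|$ separately.

Bounding a norm by averaging over random directions is an old idea. It underlies the
computation of the $p$-summing constants of Euclidean space~\cite{Gordon}; see
also~\cite{LN}. Bahmani~\cite{Bahmani} applies it to operator norms, with one or two
Gaussian vectors, and his method is the closest to ours. His covariance bound
\cite[Theorem 3]{Bahmani} uses symmetrization, Lata\l a's moment inequality, and an
anti-concentration estimate for Gaussian quadratic forms. Here a Taylor expansion
takes the place of the first two, and an exact Gaussian moment that of the third.

With the usual form of Bernstein's inequality, these approaches give a bound quadratic
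in the sub-Gaussian norm $K$, whereas \cite[Theorem 3.3]{SM} is linear in $K$. We reach
the linear dependence through the term $\beta$ in Lemma~\ref{lem:gauss} and a null
space argument, Lemma~\ref{lem:struct}(b), of a kind familiar from random sections of
convex bodies~\cite{MPT}. The factor $K\sqrt{\log K}$ that appears in
Section~\ref{ssec:entries} was identified by Jeong, Li, Plan and Y\i lmaz~\cite{JLPY}
for the related matrix deviation inequality.

\section{Background}\label{sec:background}

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, and $\m u\circ\m v$ for the
entrywise product. For a random scalar, vector or matrix $Z$, we set
$\|Z\|_{L_p}:=(\E\|Z\|_2^p)^{1/p}$.

\subsection{Sub-Gaussian distributions}
The bound $\|X\|_{\psi_2}\le K$ means that $\E e^{X^2/K^2}\le2$. Expanding the
exponential gives $\E X^{2j}\le j!\,K^{2j}$. Hence, if $\E X^2=1$,
\begin{equation}\label{eq:fourth}
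K\ge1\qquad\text{and}\qquad \E X^4\le(\E X^2\,\E X^6)^{1/2}\le3K^3 .
\end{equation}
For a random vector, $\|\om\|_{\psi_2}$ is the supremum of $\|\om^\top\m u\|_{\psi_2}$
over unit vectors $\m u$. We call $\om$ \emph{isotropic} if it is centered and
$\E\,\om\om^\top=\m I$.

\subsection{Randomized SVD}
Given an integer $q\ge0$, the algorithm forms $\m Y=(\m A\m A^\top)^q\m A\Om$, computes
a thin QR factorization $\m Y=\m Q\m R$, and returns the SVD of
$\Ah:=\m Q\m Q^\top\m A$.

\subsection{Setup for the analysis}
Let $m\ge n$ and let $\m A=\m U\Sg\m V^\top$ be a thin SVD, with singular values
$\sigma_1\ge\dots\ge\sigma_n$. Split $\Sg=\diag(\Sg_k,\Sperp)$ and
$\m V=[\m V_k\ \ \m V_\perp]$ after index $k\ge1$. As in~\cite{SM}, assume
$\Sperp\ne\m0$ and put
\[
\gamma_k:=\frac{\sigma_{k+1}}{\sigma_k},\qquad
\sr(\Sperp):=\frac{\|\Sperp\|_F^2}{\|\Sperp\|_2^2},\qquad
\Oh_1:=\m V_k^\top\Om,\qquad \Oh_2:=\m V_\perp^\top\Om .
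\]
We also use the abbreviations
\[
\m G:=\tfrac1\ell\Om\Om^\top-\m I,\qquad \m S:=\m V_\perp\Sperp,\qquad
\m W:=[\m V_k\ \ \m S],\qquad \m T:=\Sperp\Oh_2\Oh_1^\dagger .
\]

\begin{lemma}[Structural bounds]\label{lem:struct}
Scale $\m A$ so that $\|\Sperp\|_2=1$.
\begin{enumerate}
\item[(a)] If $\Oh_1$ has rank $k$, then
$\|\m A-\Ah\|_2^2\le1+\gamma_k^{4q}\|\m T\|_2^2$.
\item[(b)] If $\|\m W^\top\m G\m W\|_2\le1/2$, then $\|\m A-\Ah\|_2\le1$.
\end{enumerate}
\end{lemma}
Part (a) is known; see \cite[Theorem 9.1]{HMT} and \cite[Theorem 2.1]{SM}. Both parts
follow from a single equation in Section~\ref{ssec:aux}.

\section{Main results}\label{sec:main}

Throughout, $\varepsilon,\delta\in(0,1)$ are arbitrary and
\[ D:=\sqrt k+\sqrt{\log(4/\delta)}, \]
which is $\sqrt k+V_\delta$ in the notation of~\cite{SM}.

\subsection{Connection to covariance estimation}\label{ssec:cov}
The matrix $\m G$ is the error in the sample covariance of the columns of $\Om$.
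Suppose that $\|\m V_k^\top\m G\m V_k\|_2\le\varepsilon$. Then
$\Oh_1\Oh_1^\top=\ell(\m I+\m V_k^\top\m G\m V_k)$ is invertible and
$\Oh_1^\dagger=\Oh_1^\top(\Oh_1\Oh_1^\top)^{-1}$. Since $\m S^\top\m V_k=\m0$,
\begin{equation}\label{eq:reduction}
\m T=(\m S^\top\m G\m V_k)(\m I+\m V_k^\top\m G\m V_k)^{-1},
\qquad\text{so}\qquad
\|\m T\|_2\le\frac{\|\m S^\top\m G\m V_k\|_2}{1-\varepsilon}.
\end{equation}
Every random matrix we need to bound is therefore of the form $\m M^\top\m G\m N$, with
$\m M$ and $\m N$ deterministic. No independence between $\Oh_1$ and $\Oh_2$ is
required.

\subsection{Independent sub-Gaussian entries}\label{ssec:entries}

\begin{definition}\label{def:entries}
The entries of $\Om$ are i.i.d.\ copies of a random variable $X$ with $\E X=0$,
$\E X^2=1$ and $\|X\|_{\psi_2}\le K_{\rm E}$. We write $\mu:=\E X^4$.
\end{definition}

\begin{theorem}[Independent sub-Gaussian entries]\label{thm:entries}
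Let $\Om$ be as in Definition~\ref{def:entries}, set $C_{\rm ES}=720^2$ and
$C_{\rm EB}=215$, and suppose that
$\ell\ge C_{\rm ES}K_{\rm E}^4D^2/\varepsilon^2$. With probability at least $1-\delta$,
the matrix $\Oh_1$ has rank $k$ and both of the following hold:
\begin{align}
\|\m A-\Ah\|_2^2&\le\|\Sperp\|_2^2+
\frac{C_{\rm EB}^2K_{\rm E}^2\gamma_k^{4q}\|\Sperp\|_2^2}{(1-\varepsilon)^2\ell}
\Big(\sqrt{\sr(\Sperp)}+D\Big)^2,\label{eq:error}\\
\|\Sperp\Oh_2\Oh_1^\dagger\|_2&\le
\frac{43\,\|\Sperp\|_2}{(1-\varepsilon)\sqrt\ell}
\Big[3K_{\rm E}\Big(\sqrt{\sr(\Sperp)}+D\Big)+\sqrt\mu\,D\Big].\label{eq:T}
\end{align}
\end{theorem}
\begin{proof} Given in Section~\ref{ssec:pfentries}. \end{proof}

The sample size and the error bound~\eqref{eq:error} are those of
\cite[Theorem 3.3]{SM}. In place of~\eqref{eq:T}, that theorem asserts
\begin{equation}\label{eq:printed}
\|\Sperp\Oh_2\Oh_1^\dagger\|_2\le
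\frac{C_{\rm EB}K_{\rm E}\|\Sperp\|_2}{(1-\varepsilon)\sqrt\ell}
\Big(\sqrt{\sr(\Sperp)}+D\Big).
\end{equation}
This follows from~\eqref{eq:T} with the constant $43(3+\sqrt\mu/K_{\rm E})$, which is at
most $215$ when $\mu\le4K_{\rm E}^2$. That condition covers Gaussian, Rademacher and
uniform entries. It also covers all entries with $|X|\le K_{\rm E}$, such as sparse
Rademacher entries of sparsity $s$ with $K_{\rm E}\ge\sqrt s$. The next result shows
that a condition of this type is necessary.

\begin{proposition}[Necessity of the fourth moment]\label{prop:sharp}
Fix $X$ and $K_{\rm E}$ as in Definition~\ref{def:entries}, and any constants
$C_{\rm ES},C_{\rm EB}>0$. Suppose that \eqref{eq:printed} holds with probability at
least $1-\delta$ for all $\m A,k,\varepsilon,\delta$ with
$n\ge\ell=C_{\rm ES}K_{\rm E}^4D^2/\varepsilon^2$. Then
$\mu\le1+128\,C_{\rm EB}^2K_{\rm E}^2$.
\end{proposition}
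\begin{proof} Given in Section~\ref{ssec:pfsharp}. \end{proof}

Thus \eqref{eq:printed} holds with uniform constants over a family of pairs
$(X,K_{\rm E})$ \emph{if and only if} $\mu/K_{\rm E}^2$ is bounded on that family. The
ratio is unbounded in general. If $X$ takes each of the values $\pm\sqrt s$ with
probability $1/(2s)$ and is zero otherwise, then $\mu=s$, while
$\|X\|_{\psi_2}^2=s/\log(1+s)$. The step that fails in \cite[Section 4.2]{SM} is Step 2,
which applies a bound for deterministic factors to the random factor $\Oh_1^\dagger$.

The correction is at most logarithmic. Jensen's inequality for the probability measure
$X^2\,d\mathbb P$, together with $y\le e^{y/2}$, gives
$e^{\mu/(2K_{\rm E}^2)}\le\E[X^2e^{X^2/(2K_{\rm E}^2)}]\le2K_{\rm E}^2$. Hence
\eqref{eq:printed} is true for every $X$ once $K_{\rm E}$ is replaced by
$K_{\rm E}\sqrt{2\log(2K_{\rm E}^2)}$, and the example shows that this order is optimal.

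\subsection{Independent sub-Gaussian columns}

\begin{definition}\label{def:columns}
The columns of $\Om$ are i.i.d.\ copies of an isotropic vector $\om$ with
$\|\om\|_{\psi_2}\le K_{\rm C}$.
\end{definition}

\begin{theorem}[Independent sub-Gaussian columns]\label{thm:columns}
Let $\Om$ be as in Definition~\ref{def:columns}, and suppose that
$\ell\ge85^2K_{\rm C}^4D^2/\varepsilon^2$. With probability at least $1-\delta$, the
matrix $\Oh_1$ has rank $k$ and
\[
\|\Sperp\Oh_2\Oh_1^\dagger\|_2\le
\frac{60K_{\rm C}^2\|\Sperp\|_2}{(1-\varepsilon)\sqrt\ell}
\Big(\sqrt{\sr(\Sperp)}+D\Big).
\]
\end{theorem}
\begin{proof} Given in Section~\ref{ssec:pfcolumns}. \end{proof}

Replacing the term $60K_{\rm C}^2\sqrt k$ by the larger quantity $\sqrt\ell$ gives the
first bound of \cite[Theorem 3.5]{SM}, with $C_{\rm CS}=85^2$ and $C_{\rm CB}=60$.
Lemma~\ref{lem:struct}(a) then gives the second.

\section{Proofs}\label{sec:proofs}

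All the bounds are homogeneous in $\m A$, so we assume from now on that
$\|\Sperp\|_2=1$. Then $\m V_k$, $\m S$ and $\m W$ have spectral norm one, and
$r:=\sr(\Sperp)=\|\m S\|_F^2$.

\subsection{Auxiliary results}\label{ssec:aux}

\begin{proof}[Proof of Lemma~\ref{lem:struct}]
It suffices to bound $\|\m A^\top\m x\|_2$ when $\|\m x\|_2\le1$ and
$\m Q^\top\m x=\m0$. Split $\m U^\top\m x=(\m c_1,\m c_2)$ after index $k$, and let
$\m w=(\m w_1,\m w_2):=(\Sg_k^{2q+1}\m c_1,\ \Sperp^{2q}\m c_2)$. Then
$\|\m w_2\|_2\le\|\m c_2\|_2\le1$ and
\begin{equation}\label{eq:null}
\Om^\top\m W\m w=\m Y^\top\m x=\m0,\qquad
\|\m A^\top\m x\|_2^2\le\gamma_k^{4q}\|\m w_1\|_2^2+\|\Sperp\m c_2\|_2^2 .
\end{equation}
For (a), multiply the equation by $(\Oh_1^\dagger)^\top$ to get
$\m w_1=-\m T^\top\m w_2$, so that $\|\m w_1\|_2\le\|\m T\|_2$. For (b), the equation
gives $\m G\m W\m w=-\m W\m w$, and so
\[
\|\m w_1\|_2^2+\|\Sperp\m w_2\|_2^2=-\m w^\top\m W^\top\m G\m W\m w
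\le\tfrac12\big(\|\m w_1\|_2^2+\|\m w_2\|_2^2\big).
\]
Hence $\|\m w_1\|_2^2\le\m w_2^\top(\m I-\Sperp^2)\m w_2\le
\m c_2^\top(\m I-\Sperp^2)\m c_2$, and \eqref{eq:null} yields
$\|\m A^\top\m x\|_2\le\|\m c_2\|_2\le1$.
\end{proof}

The next lemma passes from scalars to matrices. It assumes nothing about independence.

\begin{lemma}[Gaussian averaging]\label{lem:gauss}
Let $p\ge2$ be even and $\alpha,\beta\ge0$. Let $\m G$ be any random $n\times n$ matrix
with
\[ \|\m u^\top\m G\m v\|_{L_p}\le\alpha+\beta\|\m u\circ\m v\|_2
\qquad\text{for all unit vectors }\m u,\m v. \]
Put $\rho(\m M):=(1+\|\m M\|_F^2/p)^{1/2}$. If $\m M,\m N$ are fixed matrices with $n$
rows and spectral norm at most one, then with probability at least $1-e^{-p}$,
\[ \|\m M^\top\m G\m N\|_2\le e^2\big(\alpha\rho(\m M)+\beta\big)\rho(\m N). \]
\end{lemma}

\begin{proof}
Let $\m g,\m h$ be standard Gaussian vectors, independent of each other and of $\m G$,
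and let $\nu:=\|g_1\|_{L_p}$. For a fixed matrix $\m B$ with leading left singular
vector $\m z$,
\[
\E|\m g^\top\m B\m h|^p=\nu^p\,\E\|\m B\m h\|_2^p
\ge\nu^p\,\E|\m z^\top\m B\m h|^p=\nu^{2p}\|\m B\|_2^p .
\]
Take $\m B=\m M^\top\m G\m N$ and average over $\m G$. By Fubini's theorem, the
hypothesis in the directions of $\m M\m g$ and $\m N\m h$, and Minkowski's inequality,
\begin{equation}\label{eq:average}
\nu^2\|\m M^\top\m G\m N\|_{L_p}\le
\alpha\|\m M\m g\|_{L_p}\|\m N\m h\|_{L_p}+\beta\|\m M\m g\circ\m N\m h\|_{L_p}.
\end{equation}
Only Gaussian moments remain. By concavity of the logarithm,
$\log\nu^p=\sum_{j<p,\ j\text{ odd}}\log j\ge\frac12\int_0^p\log y\,dy$, which says that
$p\le e\nu^2$. For $F:=\|\m M\m g\|_2^2$ and $1\le j\le p/2$, integration by parts gives
\[
\E F^j=\|\m M\|_F^2\,\E F^{j-1}+2(j-1)\,\E\big[\|\m M^\top\m M\m g\|_2^2F^{j-2}\big]
\le(\|\m M\|_F^2+p)\,\E F^{j-1}.
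\]
Therefore $\|\m M\m g\|_{L_p}\le\sqrt p\,\rho(\m M)\le\sqrt e\,\nu\rho(\m M)$, and
likewise for $\m N$. Each $(\m M\m g)_i$ is a centered Gaussian of variance at most one.
So for a unit vector $\m v$, Jensen's inequality with weights $v_i^2$ gives
\[ \E\|\m M\m g\circ\m v\|_2^p\le\sum_iv_i^2\,\E|(\m M\m g)_i|^p\le\nu^p, \]
and thus $\|\m M\m g\circ\m N\m h\|_{L_p}\le\nu\|\m N\m h\|_{L_p}$. Substituting
in~\eqref{eq:average} shows that
$\|\m M^\top\m G\m N\|_{L_p}\le e(\alpha\rho(\m M)+\beta)\rho(\m N)$. Markov's
inequality finishes the proof.
\end{proof}

The hypothesis of Lemma~\ref{lem:gauss} comes from a scalar estimate of Bernstein type
for $\m G=\frac1\ell\Om\Om^\top-\m I$.

\begin{lemma}[One bilinear form]\label{lem:scalar}
Let $\Om$ be as in Definition~\ref{def:columns} with $K_{\rm C}=K$, and let $p\ge2$ and
$\ell\ge K^4p$. For unit vectors $\m u,\m v$, put $\xi:=(\om^\top\m u)(\om^\top\m v)$. If
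$L\ge\max\{K,\|\xi\|_{L_2}\}$, then
\[ \|\m u^\top\m G\m v\|_{L_p}\le4L\sqrt{p/\ell}. \]
\end{lemma}

\begin{proof}
Since $|y|^3/6\le y^2/2+y^4/24$, we have for all real $y$ and $a\ge1$
\[
e^y\le1+y+y^2+2\sum_{j\ge4}\frac{|y|^j}{j!}\le1+y+y^2+2a^{-4}\big(e^{a|y|}-1\big).
\]
Take $\lambda:=\sqrt{p/\ell}/L$, $y=\pm\lambda\xi$ and $a:=1/(\lambda K^2)$. The
assumptions give $a\ge\sqrt{\ell/p}/K\ge(\ell/p)^{1/4}\ge1$. Also
$\E e^{|\xi|/K^2}\le2$, by convexity and
$2|\xi|\le(\om^\top\m u)^2+(\om^\top\m v)^2$. Hence
\[
\E e^{\pm\lambda\xi}\le1\pm\lambda\E\xi+p/\ell+2p/\ell
\le\exp(\pm\lambda\E\xi+3p/\ell).
\]
The variable $Z:=\ell\,\m u^\top\m G\m v$ is a sum of $\ell$ independent copies of
$\xi-\E\xi$, so $\E e^{\lambda|Z|}\le2e^{3p}$. Put $t:=\lambda|Z|/(3p)$. From
$t\le e^{t-1}$ we get $\E t^{3p}\le2$, and so $\|t\|_{L_p}\le2^{1/(3p)}\le4/3$. This is
the claim, because $|\m u^\top\m G\m v|=3tL\sqrt{p/\ell}$.
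\end{proof}

For the two theorems we fix an even integer $p$ with
\[ k+\log(4/\delta)\le p\le D^2 . \]
One exists because the interval has length $2\sqrt{k\log(4/\delta)}>2$. With this
choice, $e^{-p}\le\delta/4$, $\rho(\m V_k)\le\sqrt2$, and
$\sqrt p\,\rho(\m S)=\sqrt{r+p}\le\sqrt r+D$.

\subsection{Independent sub-Gaussian entries}\label{ssec:pfentries}

We first record two standard facts with explicit constants; compare
\cite[Sections 2.5--2.6]{Vershynin}.

\begin{lemma}\label{lem:iid}
Let $\om$ be a column of the matrix in Definition~\ref{def:entries}. Then
$\|\om\|_{\psi_2}\le3K_{\rm E}$, and for unit vectors $\m u,\m v$,
\[ \E(\om^\top\m u)^2(\om^\top\m v)^2\le3+\mu\|\m u\circ\m v\|_2^2 . \]
\end{lemma}

\begin{proof}
On expanding the product, the expectation equals
$1+2(\m u^\top\m v)^2+(\mu-3)\|\m u\circ\m v\|_2^2$. For the norm, rescale $X$ so that
$\E e^{X^2}\le2$. If $|t|\le1$, then $e^y\le y+e^{y^2}$ and Jensen's inequality give
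$\E e^{tX}\le2^{t^2}$. If $|t|\ge1$, then $tX\le t^2/4+X^2$ gives
$\E e^{tX}\le2e^{t^2/4}$. Both bounds are at most $e^{t^2}$, so
$\E e^{t\om^\top\m u}\le e^{t^2}$ by independence. With an independent standard
Gaussian $g$,
\[
\E e^{(\om^\top\m u)^2/9}=\E e^{\sqrt2\,g\,\om^\top\m u/3}\le\E e^{2g^2/9}
=3/\sqrt5<2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entries}]
By Lemma~\ref{lem:iid}, Lemma~\ref{lem:scalar} applies with $K=3K_{\rm E}$ and
$L=3K_{\rm E}+\sqrt\mu\,\|\m u\circ\m v\|_2$. Since $4e^2<30$, Lemma~\ref{lem:gauss} and
a union bound show that, with probability at least $1-\delta$,
\begin{equation}\label{eq:master}
\|\m M^\top\m G\m N\|_2\le30\sqrt{p/\ell}\,
\big(3K_{\rm E}\,\rho(\m M)+\sqrt\mu\big)\rho(\m N)
\end{equation}
for the three pairs $(\m M,\m N)=(\m V_k,\m V_k)$, $(\m S,\m V_k)$ and $(\m W,\m W)$. We
work on this event, and recall from~\eqref{eq:fourth} that $K_{\rm E}\ge1$ and
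$\mu\le3K_{\rm E}^3$.

\medskip\noindent\emph{Step 1. The symmetric terms.}
For $\m M\in\{\m V_k,\m W\}$, inequality~\eqref{eq:master} shows that
\begin{equation}\label{eq:diag}
\rho(\m M)^2\le3K_{\rm E}\quad\Longrightarrow\quad
\|\m M^\top\m G\m M\|_2\le360K_{\rm E}^2\sqrt{p/\ell}\le\varepsilon/2 .
\end{equation}
This always applies to $\m V_k$. Hence $\Oh_1$ has rank $k$ and \eqref{eq:reduction}
holds.

\medskip\noindent\emph{Step 2. Bounding $\|\m T\|_2$.}
By \eqref{eq:reduction} and \eqref{eq:master} for the pair $(\m S,\m V_k)$,
\begin{equation}\label{eq:cross}
\|\m T\|_2\le\frac{43}{(1-\varepsilon)\sqrt\ell}
\Big(3K_{\rm E}\sqrt{r+p}+\sqrt{\mu p}\Big),
\end{equation}
which implies~\eqref{eq:T}.

\medskip\noindent\emph{Step 3. Bounding the error.}
If $r\ge K_{\rm E}p$, then $\mu p\le3K_{\rm E}^2r$. The parenthesis in~\eqref{eq:cross}
is then at most $5K_{\rm E}(\sqrt r+D)$, and Lemma~\ref{lem:struct}(a)
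gives~\eqref{eq:error}. If $r<K_{\rm E}p$, then
$\rho(\m W)^2=1+(k+r)/p\le3K_{\rm E}$. In this case \eqref{eq:diag} and
Lemma~\ref{lem:struct}(b) give $\|\m A-\Ah\|_2\le1$, which is stronger
than~\eqref{eq:error}.
\end{proof}

\subsection{Independent sub-Gaussian columns}\label{ssec:pfcolumns}

\begin{proof}[Proof of Theorem~\ref{thm:columns}]
In Lemma~\ref{lem:scalar}, the bound $\E e^{|\xi|/K_{\rm C}^2}\le2$ implies
$\E\xi^2\le2K_{\rm C}^4$, so we may take $L=\sqrt2K_{\rm C}^2$. By Lemma~\ref{lem:gauss}
with $\beta=0$, with probability at least $1-\delta$,
\[
\|\m V_k^\top\m G\m V_k\|_2\le85K_{\rm C}^2\sqrt{p/\ell}\le\varepsilon
\qquad\text{and}\qquad
\|\m S^\top\m G\m V_k\|_2\le60K_{\rm C}^2\sqrt{(r+p)/\ell}.
\]
Now apply~\eqref{eq:reduction}.
\end{proof}

\subsection{Necessity of the fourth moment}\label{ssec:pfsharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Take $k=1$, $\delta=1/2$ and $m=n=\ell\to\infty$. Define $\varepsilon$ by the equation
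for $\ell$, so that $\varepsilon\to0$. Let $\m v_\pm:=(\m e_1\pm\m e_2)/\sqrt2$ and
$\m A:=2\m v_+\m v_+^\top+\m v_-\m v_-^\top$. Then $\|\Sperp\|_2=\sr(\Sperp)=1$. If
$(x_j)$ and $(y_j)$ are the first two rows of $\Om$, then
\[
\sqrt\ell\,\|\m T\|_2=
\frac{\big|\ell^{-1/2}\sum_j(x_j^2-y_j^2)\big|}{\ell^{-1}\sum_j(x_j+y_j)^2}
\]
whenever the denominator is nonzero. The denominator tends to $2$ in probability, and
$x_j^2-y_j^2$ has mean zero and variance $2(\mu-1)$. By the central limit theorem,
$\sqrt\ell\,\|\m T\|_2$ converges in distribution to $\tau|g|$, where $g$ is standard
Gaussian and $\tau:=\sqrt{(\mu-1)/2}$.

Since $1+D=2+\sqrt{\log8}<4$, the hypothesis gives
$\mathbb P\{\sqrt\ell\,\|\m T\|_2\le4C_{\rm EB}K_{\rm E}\}\ge1/2$ for all large $\ell$.
Passing to the limit, $\prob{\tau|g|\le4C_{\rm EB}K_{\rm E}}\ge1/2$. Because
$\prob{|g|\le1/2}<1/2$, this forces $\tau\le8C_{\rm EB}K_{\rm E}$, which is the claim.
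\end{proof}

\section{Conclusions}
The sub-Gaussian error bounds of~\cite{SM} follow from one moment, of order about
$k+\log(1/\delta)$, of the scalars $\m u^\top\m G\m v$. Gaussian averaging turns this
moment into both the bound on the smallest singular value and the bound on the cross
term. Two questions remain.
\begin{enumerate}
\item Our constants are explicit but large. Can they be made small enough to guide the
choice of $\ell$ in practice?
\item Independence of the entries enters only through Lemma~\ref{lem:iid}. Does
\eqref{eq:error} hold for independent columns, with $K_{\rm C}$ in place of
$K_{\rm E}$?
\end{enumerate}

\appendix
\section{Other random matrix models}\label{app:other}

For completeness, we treat bounded columns and columns with bounded second moment. The
methods here are standard: the argument of Ahlswede and Winter~\cite{AW}, the intrinsic
dimension as in \cite[Chapter 7]{Tropp}, and a truncation in the manner of
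Hoffmann-J\o rgensen. We cite only the Golden--Thompson inequality
\cite[Section IX.3]{Bhatia}, which states that
$\trace e^{\m B+\m C}\le\trace(e^{\m B}e^{\m C})$ for symmetric $\m B$ and $\m C$.

\begin{theorem}\label{thm:other}
Let the columns $\om_j$ of $\Om$ be i.i.d.\ and isotropic, let $\|\Sperp\|_2=1$, and put
$r=\sr(\Sperp)$. In each case below, with probability at least $1-\delta$, the matrix
$\Oh_1$ has rank $k$ and the displayed bound holds.
\begin{enumerate}
\item[(a)] If $\|\m V_k^\top\om_j\|_2\le K_k$ and
$\|\m V_\perp^\top\om_j\|_2\le K_\perp$ almost surely, and
$\ell\ge2K_k^2\varepsilon^{-2}\log(2k/\delta)$, then
\[ \|\m T\|_2^2\le\frac{2\ell+K_\perp^2\log(2r/\delta)}{(1-\varepsilon)\ell}. \]
\item[(b)] If $\E\max_{j\le\ell}\|\m V_k^\top\om_j\|_2^2\le K_M$ and
$\ell\ge8K_M\varepsilon^{-2}\log(2k/\delta)$, then
\[ \|\m T\|_2\le\frac{\sqrt{2r/\delta}}{1-\varepsilon}. \]
\end{enumerate}
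\end{theorem}

With Lemma~\ref{lem:struct}(a), part (a) gives the error bound of
\cite[Theorem 3.7]{SM}. The first display of that theorem has an extra factor $1/3$ on
the logarithm. This factor appears neither in its second display nor in the conclusion
of its proof, and we do not claim it. Part (b) implies \cite[Theorem 3.9]{SM} with
$C_{BCS}=16$, since $\log(2k/\delta)\le2\delta^{-1}\log k$ for $k\ge2$. (For $k=1$, the
sample size prescribed there is zero.)

\begin{proof}
\emph{Step 1. Two tail bounds.}
Let $\m z_j\in\R^d$ be i.i.d.\ with $\|\m z_j\|_2^2\le R$ and
$\Gm:=\E\,\m z_j\m z_j^\top$. For real $\theta$, put
$\m H_j:=\sum_{i\le j}\m z_i\m z_i^\top$, $\m F_j:=\E e^{\theta\m H_j/R}$ and
$c:=(e^\theta-1)/R$. Convexity gives
$e^{\theta\m z_j\m z_j^\top/R}\preceq\m I+c\,\m z_j\m z_j^\top$. By Golden--Thompson and
independence,
\[ \trace\m F_j\le\trace\m F_{j-1}+c\trace(\Gm\m F_{j-1}). \]
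If $\Gm\succeq b\m I$ with $b>0$, take $\theta=-\varepsilon$. Then
$\trace\m F_\ell\le d\,e^{cb\ell}$. Markov's inequality and
$e^{-\varepsilon}\le1-\varepsilon+\varepsilon^2/2$ yield
\begin{equation}\label{eq:lower}
\prob{\lambda_{\min}(\m H_\ell)\le(1-\varepsilon)b\ell}
\le d\,e^{-\varepsilon^2b\ell/(2R)}.
\end{equation}
If $\Gm\preceq\m I$ and $\trace\Gm=r\ge1$, take $\theta=1$ and
$f_j:=r+\trace(\m F_j-\m I)$. As $\m F_j\succeq\m I$, we have
$\trace(\Gm\m F_j)\le f_j$, so $f_j\le(1+c)f_{j-1}$. Thus
$\E e^{\|\m H_\ell\|_2/R}\le f_\ell\le re^{2\ell/R}$, and
\begin{equation}\label{eq:upper}
\prob{\|\m H_\ell\|_2>2\ell+R\log(2r/\delta)}\le\delta/2 .
\end{equation}

\medskip\noindent\emph{Step 2. Bounded columns.}
Apply \eqref{eq:lower} to $\m V_k^\top\om_j$ with $b=1$ and $R=K_k^2$. Apply
\eqref{eq:upper} to $\m S^\top\om_j$ with $R=K_\perp^2$. Part (a) follows from
$\|\m T\|_2\le\|\m S^\top\Om\|_2\|\Oh_1^\dagger\|_2$.

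\medskip\noindent\emph{Step 3. Bounded second moment.}
Put $y_j:=\|\m V_k^\top\om_j\|_2^2$ and $R:=2K_M$, so that
$\prob{\max_jy_j\le R}\ge1/2$. Summing over the disjoint events on which $y_j$ alone
exceeds $R$ gives
\[ K_M\ge\E\max_jy_j\ge\tfrac\ell2\,\E\big[y_1\mathbf 1_{\{y_1>R\}}\big]. \]
The vectors $\m z_j:=\m V_k^\top\om_j\mathbf 1_{\{y_j\le R\}}$ therefore have
$\Gm\succeq(1-R/\ell)\m I\succeq(1-\varepsilon/2)\m I$. By~\eqref{eq:lower},
$\Oh_1\Oh_1^\top\succeq\m H_\ell\succeq(1-\varepsilon)^2\ell\,\m I$, except with
probability at most $\delta/2$. Since $\E\|\m S^\top\Om\|_F^2=\ell r$, Markov's
inequality gives $\|\m S^\top\Om\|_2^2\le2\ell r/\delta$, except with probability at
most $\delta/2$. Combining these as in Step 2 proves (b).
\end{proof}

\begin{thebibliography}{99}
\bibitem{AW} R.~Ahlswede and A.~Winter, Strong converse for identification via quantum
channels, \emph{IEEE Trans. Inform. Theory} 48 (2002), 569--579.
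\bibitem{Bahmani} S.~Bahmani, Variational tail bounds for norms of random vectors and
matrices, arXiv:2503.17300, version of June 2026.
\bibitem{Bhatia} R.~Bhatia, \emph{Matrix Analysis}, Springer, 1997.
\bibitem{CS} J.~Chen and D.~Sanz-Alonso, Concentration inequalities for sample
cross-covariances, arXiv:2605.16733, 2026.
\bibitem{CNW} M.~B.~Cohen, J.~Nelson and D.~P.~Woodruff, Optimal approximate matrix
product in terms of stable rank, arXiv:1507.02268, 2015.
\bibitem{Gordon} Y.~Gordon, On $p$-absolutely summing constants of Banach spaces,
\emph{Israel J. Math.} 7 (1969), 151--163.
\bibitem{HMT} N.~Halko, P.-G.~Martinsson and J.~A.~Tropp, Finding structure with
randomness: probabilistic algorithms for constructing approximate matrix
decompositions, \emph{SIAM Rev.} 53 (2011), 217--288.
\bibitem{JLPY} H.~Jeong, X.~Li, Y.~Plan and \"O.~Y\i lmaz, Sub-Gaussian matrices on
sets: optimal tail dependence and applications, arXiv:2001.10631, 2020.
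\bibitem{LN} R.~Lata\l a and P.~Nayar, Hadamard products and moments of random vectors,
arXiv:1907.09812, 2019.
\bibitem{LW} M.~Lynch-Davies and M.~Webb, Sketching outside the Hilbert space for the
infinite-dimensional randomised SVD, arXiv:2610.31333, 2026.
\bibitem{MPT} S.~Mendelson, A.~Pajor and N.~Tomczak-Jaegermann, Reconstruction and
subgaussian operators, arXiv:math/0506239, 2005.
\bibitem{SM} A.~K.~Saibaba and A.~Mi\k{e}dlar, Randomized low-rank approximations beyond
Gaussian random matrices, arXiv:2308.05814, August 2023.
\bibitem{Sarlos} T.~Sarl\'os, Improved approximation algorithms for large matrices via
random projections, \emph{Proc. 47th IEEE FOCS} (2006), 143--152.
\bibitem{Tropp} J.~A.~Tropp, An introduction to matrix concentration inequalities,
\emph{Found. Trends Mach. Learn.} 8 (2015), 1--230.
\bibitem{Vershynin} R.~Vershynin, \emph{High-Dimensional Probability}, Cambridge
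University Press, 2018.
\end{thebibliography}

\end{document}
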